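# Limits on the worst-case error of gradient coding with partial stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gradient coding protocol of Ramamoorthy, Meng and Girimaji, the parameter server announces which workers have processed which chunks, and each worker replies with a vector that is $\ell$ times shorter than the gradient. Recovery is only approximate when some chunk has been processed fewer than $\ell$ times. We study the squared error in the worst case over chunk gradients of unit total energy, for schemes with linear encoders and an arbitrary decoder. For every state of the cluster, we show that the optimal error equals a subspace density of a generic matrix. Our main theorem places this optimum between an explicit cut-set bound $F$ and $(20+4\sqrt{\log_2\ell})F$. We also construct states for which a factor of order $\sqrt{\log \ell}$ is necessary. The original protocol meets our upper bound, up to an arbitrarily small additive term, once its decoding matrix is rescaled according to the state. With any fixed decoding matrix, it can be a factor $(\ell+3)/4$ away from optimal.

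## I. Introduction

In distributed training, a dataset is split into chunks $\mathcal D_1,\dots,\mathcal D_N$, which are replicated across workers $W_1,\dots,W_m$. In each iteration a parameter server (PS) needs the sum of the chunk gradients $g_1,\dots,g_N\in\mathbb R^d$. The protocol of [1] uses feedback to exploit every chunk that a slow worker has finished. We ask how small the error of such a protocol can be when the PS stops before exact recovery is possible.

**Background:** Let $S_i\subseteq[m]$ be the set of workers that have processed $\mathcal D_i$. We call $(S_1,\dots,S_N)$ the *state* and assume that everyone knows it. Let $d=n\ell$. In a *linear scheme*, $W_j$ sends
$$y_j=\sum_{i:\,j\in S_i}B_{ij}\,g_i\in\mathbb R^n,$$
and the PS computes an estimate $\hat g$ as an arbitrary function of the messages. The matrices $B_{ij}$ and the decoder may depend on the state. The *error* of the scheme is
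$$\sup\Big\{\big\|\hat g-\textstyle\sum_i g_i\big\|^2:\ \sum_i\|g_i\|^2\le1\Big\},$$
and $\mathrm{OPT}_n$ is its infimum over all linear schemes for the given state.

The protocol of [1] draws a Gaussian matrix $R\in\mathbb R^{\ell\times m}$ once, before training. For $n=1$, the PS outputs $\sum_jR_jy_j$, where $R_j$ is the $j$-th column, and the workers choose their coefficients by least squares. The residual is $\sum_iP_ig_i$, where $P_i$ is the orthogonal projection onto $\{R_j:j\in S_i\}^\perp$. For larger $n$, this is done on each of $n$ groups of $\ell$ coordinates. The error is therefore $\lambda_{\max}(\sum_iP_i)$ for every $n$.

**Related Work:** Gradient coding originates in [2], its approximate version in [3], and its communication-efficient version in [4]. The optimal message length for exact recovery with arbitrary assignments is given in [5]. The closest lower bound for approximate recovery with short messages is that of Munim and Ramamoorthy [6]. It concerns the Frobenius norm of the residual, with encoders fixed in advance and a worst-case set of stragglers. Song and Choi [7] study quantized messages.

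Our rescaling step adapts the argument behind radial isotropic position and the Brascamp–Lieb finiteness criterion [8]–[10]. The density that appears there is also the quantity controlled by a subspace design [11]; see [12] for its connection with tensor codes.

Our cut-set bound corresponds to the regularity condition of Gopalan et al. [13] for erasure patterns of tensor codes. They conjectured that regular patterns are correctable, and Holzbaur et al. [14] disproved this. The equality case of Theorem 2 is essentially the generic form of the GM-MDS theorem [15], [16]. Our hypergraph counting follows the use of weak partition connectivity in [17]. We know of no earlier version of the general upper bound in Theorem 2, or of the unbounded gap in Theorem 3.

**Motivation:** The quantity analyzed in [1] is $\operatorname{tr}\sum_iP_i=\sum_i(\ell-|S_i|)_+$. It is the same for almost every $R$, and it cannot be improved (Remark 2). It does not record whether different chunks lose the *same* directions, which is what determines the worst-case error.

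Some alignment is unavoidable. A set $U$ of fewer than $\ell$ workers leaves $\ell-|U|$ directions uncovered, and $\mathcal D_i$ loses at least $(\ell-|U\cup S_i|)_+$ of them. This suggests the *cut-set bound*
$$F=\max_{U\subseteq[m],\ |U|<\ell}\ \frac{\sum_{i}(\ell-|U\cup S_i|)_+}{\ell-|U|}.\tag{1}$$

**Main Contributions:** We express $\mathrm{OPT}_n$ exactly as a subspace density (Theorem 1). The protocol of [1] approaches $\mathrm{OPT}_1$ after a state-dependent rescaling of $R$. On a cyclic assignment with one failed worker, every fixed $R$ loses a factor of at least $(\ell+3)/4$ in some state.

Our main result (Theorem 2) is that, for every state and every $n$,
$$F\le \mathrm{OPT}_n\le\mathrm{OPT}_1\le\big(20+4\sqrt{\log_2\ell}\,\big)F.$$
Moreover, $\mathrm{OPT}_n=F$ when every chunk has either no processed copies or at least $\ell-1$ of them.

We construct states with $F\le2$ and $\mathrm{OPT}_n=\Omega(\sqrt{\log\ell})$ for all $n$ (Theorem 3). Thus the largest ratio between the optimum and the cut-set bound is $\Theta(\sqrt{\log \ell})$. The construction also shows that the regularity conjecture of [13] fails by an unbounded factor in the number of row checks.

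## II. Rescaled gradient coding for partial stragglers

To cover all linear schemes, we allow block matrices $R=[R_1|\cdots|R_m]$ with $R_j\in\mathbb R^{d\times n}$. Define
$$Z_i=\{x\in\mathbb R^d:R_j^Tx=0\ \text{ for all } j\in S_i\},\qquad a(T)=\sum_i\dim(T\cap Z_i).$$
The *density* of a nonzero subspace $T$ is $a(T)/\dim T$. Let $\mu(R)$ be the largest density of a subspace of $\mathbb R^d$. The following algorithm spreads the spaces $Z_i$ as evenly as their intersections allow.

**Algorithm 1 (Rescale-and-Encode).** *Input:* $R$, the state, and a number $\lambda>\mu(R)$.

1. For each nonzero $Z_i$, let the columns of $Y_i$ be an orthonormal basis of $Z_i$.
2. Over positive definite matrices $G$, minimize
$$f(G)=\sum_i\ln\det(Y_i^TGY_i)-\lambda\ln\det G+\operatorname{tr}G.$$
3. Use the decoding matrix $G^{-1/2}R$ with least-squares encoders, as in [1].

**Remark 1.** The protocol of [1] corresponds to running Algorithm 1 with $n=1$ and using the result on every group of $\ell$ coordinates. The PS then broadcasts one additional $\ell\times\ell$ matrix.

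### A. Analysis of Algorithm 1

**Theorem 1.** *For every state and every $n$, we have $\mathrm{OPT}_n=\min_R\mu(R)$, and almost every $R$ attains this minimum. For every $R$ and $\lambda>\mu(R)$, the minimizer in Algorithm 1 exists, and the resulting error is at most $\lambda$.*

*Proof.* **Lower bound.** Let $\mathcal K$ be the common kernel of the encoders. If $g=(g_i)\in\mathcal K$, then $g$ and $-g$ produce the same messages. So the error is at least $\|\sum_i g_i\|^2$ for every $g\in\mathcal K$ of norm at most one. Summing the minimum-norm preimage of the messages attains this bound. We may therefore assume a linear decoder $\hat g=\sum_jR_jy_j$.

Put $A_i=I-\sum_{j\in S_i}R_jB_{ij}$. The error is $\lambda_{\max}(\sum_iA_iA_i^T)$, and $A_i^T$ is the identity on $Z_i$. If $\Pi$ is the orthogonal projection onto $T$, then
$$\dim T\cdot\lambda_{\max}\Big(\sum_iA_iA_i^T\Big)\ge\sum_i\|A_i^T\Pi\|_F^2\ge a(T).$$
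Hence the error is at least $\mu(R)$.

**Existence of the minimizer.** Write $\mu=\mu(R)$ and $G=O\operatorname{diag}(\gamma_1,\dots,\gamma_d)O^T$, with $O$ orthogonal and $\gamma_1\le\dots\le\gamma_d$. Call a tuple of sets $J_i\subseteq[d]$ with $|J_i|=\dim Z_i$ *admissible* if $\sum_i|J_i\cap[s]|\le\mu s$ for all $s$.

Let $T_s$ be the span of the first $s$ columns of $O$. The positions at which $\dim(Z_i\cap T_s)$ increases form an admissible tuple, and the corresponding row minors of the matrices $O^TY_i$ are nonzero. By compactness of the orthogonal group, there is $c>0$ such that every $O$ has an admissible tuple whose squared minors have product at least $c$.

For that tuple, set $\sigma_s=\lambda s-\sum_i|J_i\cap[s]|\in[\lambda-\mu,\lambda d]$. The Cauchy–Binet formula and summation by parts give
$$f(G)\ge\ln c+\sum_{s<d}\sigma_s\ln\frac{\gamma_{s+1}}{\gamma_s}-\sigma_d\ln\gamma_d+\gamma_d .$$
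The sum is at least $(\lambda-\mu)\ln(\gamma_d/\gamma_1)$. Hence the sublevel sets of $f$ are compact, and a minimizer exists.

**Error of the algorithm.** Set the gradient of $f$ to zero and multiply by $G^{1/2}$ on both sides. This gives $\sum_iP_i=\lambda I-G$, where $P_i$ projects orthogonally onto $G^{1/2}Z_i$. These projections are the least-squares residuals for $G^{-1/2}R$, so the error is at most $\lambda$.

**Generic matrices.** Define $\mu$ in the same way over $\mathbb C$. Since $a(T+T')+a(T\cap T')\ge a(T)+a(T')$, the sum of two densest subspaces is densest. Adding a densest subspace to its conjugate shows that the real and complex values of $\mu(R)$ agree for real $R$.

Lower bounds on $\dim(T\cap Z_i)$ are Zariski closed conditions on $(R,T)$, and Grassmannians are projective. So the set of complex $R$ with $\mu(R)>\mathrm{OPT}_n$ is Zariski closed. It omits a real minimizer, so its real points have measure zero. ∎

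**Remark 2.** The same proof gives $\|A_i\|_F^2\ge\dim Z_i\ge n(\ell-|S_i|)_+$. Thus the protocol of [1] is optimal in the Frobenius norm. For generic $R$, its worst-case error is at most $\sum_i(\ell-|S_i|)_+\le\ell\cdot \mathrm{OPT}_n$, as we see by taking $T=\mathbb R^d$.

### B. Illustrative Example

A loss of order $\ell$ occurs for every fixed $R$. Let $\ell\ge2$ and $N=m=\ell+1$. Each worker holds all chunks in cyclic order, and $W_i$ processes $\mathcal D_i$ last. In state $j$, worker $W_j$ has failed and every other worker has finished all but its last chunk. Thus $S_i=[m]\setminus\{i,j\}$.

Giving the surviving workers orthonormal columns yields error $1$. This is optimal by Theorem 1, because some $Z_i$ is nonzero.

Now fix any $R\in\mathbb R^{\ell\times m}$. If the columns other than $R_j$ are dependent, then the error in state $j$ is $\ell+1$. Otherwise, let $c_{ij}=c_{ji}$ be a unit vector orthogonal to all columns except $R_i$ and $R_j$.

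For distinct $i,i',j$, the vectors $c_{ij},c_{i'j},c_{ii'}$ lie in a plane. Their Gram matrix has trace $3$ and rank at most $2$, so its squared Frobenius norm is at least $9/2$. Their three squared inner products therefore average at least $1/4$. Averaging over all triples gives a pair $i\ne j$ with
$$\sum_{i'\ne j}\langle c_{ij},c_{i'j}\rangle^2\ge1+\frac{\ell-1}4 .$$
So the protocol with matrix $R$ has error at least $(\ell+3)/4$ in state $j$.

## III. Accuracy of the cut-set bound

From now on, logarithms are to base $2$.

**Theorem 2.** *For every state and every $n$,*
$$F\le\mathrm{OPT}_n\le\mathrm{OPT}_1\le(20+4\sqrt{\log\ell}\,)F.$$
*If each $S_i$ is empty or has at least $\ell-1$ elements, then $\mathrm{OPT}_n=F$. In particular, equality holds for all states when $\ell\le2$.*

For the first inequality, take a generic $R$ and $T=\{x:R_j^Tx=0\text{ for }j\in U\}$. The density of $T$ is the ratio in (1). The second inequality follows from Remark 1 and Theorem 1. For the rest of this section, $n=1$.

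We may assume $F>0$, since otherwise every $Z_i$ is generically zero. We may also assume $r:=m-\ell\ge1$. Indeed, adding idle workers changes neither the optimum nor $F$, because $(c-1)_+/(t-1)\le c/t$ for $0\le c\le t$ and $t>1$.

The map $x\mapsto R^Tx$ identifies $\mathbb R^\ell$ with the row space of a generic $R$. For Gaussian $R$, this space is distributed as the kernel of a Gaussian $r\times m$ matrix. We can therefore fix $H\in\mathbb R^{r\times m}$, with entries algebraically independent over $\mathbb Q$, such that $\mathrm{OPT}_1$ is the largest density in
$$C=\ker H,\qquad\text{with}\quad Z_i=C\cap\mathbb R^{E_i},\quad E_i=[m]\setminus S_i .$$
Here $\mathbb R^E$ denotes the vectors supported in $E$.

We call a space $C\cap\mathbb R^E$ a *shortened code*. It has dimension $(|E|-r)_+$, since any $r$ columns of $H$ are independent. For a vector or subspace $X$ of $C$, let $\operatorname{hull}X=C\cap\mathbb R^{\operatorname{supp}X}$. Definition (1) gives
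$$a(C')\le F\dim C'\quad\text{for every shortened code }C'.\tag{2}$$

We must pass from shortened codes to arbitrary subspaces. We first show that a dense subspace splits into weakly linked parts with small hulls. One use of this splitting gives a logarithmic bound, and a second use improves it to the square root.

### A. Systems of subspaces

A *system* is a finite-dimensional space $X$ with subspaces $X_1,\dots,X_N$. For $\alpha>0$, we call it

- *$\alpha$-rich* if $\sum_i\dim f(X_i)\ge\alpha\dim f(X)$ for every linear map $f$ on $X$;
- *$\alpha$-thin* if $\sum_i\dim(Y\cap X_i)<\alpha\dim Y$ for every nonzero subspace $Y\subseteq X$.

Both properties pass to direct sums, by counting dimensions first in one summand and then modulo it. A linear map from an $\alpha$-rich system to an $\alpha$-thin system that respects all $N$ subspaces is zero. If $X$ maximizes $a(Y)-\alpha\dim Y$ among its own subspaces $Y$, then $X$ with the subspaces $X\cap Z_i$ is $\alpha$-rich; to see this, take $Y=\ker f$.

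For a decomposition $X=X'\oplus X''$, an index $i$ is *mixed* if $X_i$ lies in neither summand. For a decomposition $X=X^1\oplus\dots\oplus X^q$ into nonzero parts, let $I_i$ be the set of $s$ for which $X_i$ has a nonzero projection on $X^s$. The decomposition is *$k$-sparse* if
$$c(Q):=\sum_i(|I_i\cap Q|-1)_+\le k(|Q|-1)\quad\text{for all nonempty }Q\subseteq[q].$$

**Claim 1.**

*(a) Suppose $X'\oplus X''$ is $\alpha$-rich and has at most $b<\alpha$ mixed indices. Then $X'$, with the $X_i$ that it contains and with $0$ for all other indices, is $(\alpha-b)$-rich.*

*(b) Given a $k$-sparse decomposition and a set $J$ of at most $2k$ indices, some part $s$ has at most $2k$ indices $i$ such that $s\in I_i$ and either $|I_i|\ge2$ or $i\in J$.*

*(c) A $k$-sparse decomposition satisfies $\sum_i\dim X_i\le\sum_{i,s}\dim(X_i\cap X^s)+k\dim X$.*

*Proof.* (a) Extend a map $f$ on $X'$ by zero on $X''$. Each mixed index contributes at most $\dim f(X')$.

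(b) The total count over all parts is at most $2c([q])+|J|\le2kq$.

(c) Order the parts by decreasing dimension $t_s$. For $X_i\neq0$, the intersection of $X_i$ with the first part in $I_i$ has codimension at most $\sum_{s\in I_i\setminus\{\min I_i\}}t_s$ in $X_i$. Let $\nu_s$ count the indices $i$ with $s\in I_i\setminus\{\min I_i\}$. Then $\nu_1+\dots+\nu_s=c([s])\le ks$. Summation by parts gives $\sum_s\nu_st_s\le k\sum_st_s$. ∎

The next claim is our source of sparse decompositions.

**Claim 2.** *Let $(X,X_i)$ be $4k$-rich. Let $(V,V_i)$ be a system with a linear functional $\theta$ such that $(\ker\theta,\,V_i\cap\ker\theta)$ is $k$-thin. Let $\Phi:X\times X^*\to V$ be bilinear, with*
$$\theta(\Phi(x,\xi))=\xi(x),\qquad\Phi(X_i,X^*)\subseteq V_i .$$
*Call $x\neq0$ an eigenvector with value $p\in V$ if $\Phi(x,\xi)=\xi(x)p$ for all $\xi$. Then $X$ is the direct sum of the eigenspaces, and this decomposition is $k$-sparse.*

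*Proof.* For $\eta\in V^*$, define an operator $M_\eta$ on $X$ by $\xi(M_\eta x)=\eta(\Phi(x,\xi))$. Our eigenvectors are the common eigenvectors of these operators, so distinct eigenspaces are independent.

**Sparsity.** Suppose first that the eigenspaces span $X$, and let $p_1,\dots,p_q$ be their distinct values. Each has $\theta(p_s)=1$. If $s\in I_i$, then $p_s\in V_i$, as we see by using a functional that vanishes on the other parts.

Suppose that $Q$ is a minimal nonempty set with $c(Q)>k(|Q|-1)$. The affine span of $\{p_s:s\in Q\}$ has a direction space $Y\subseteq\ker\theta$ of dimension $b\ge1$. Choose an ordered affine basis among these points. Partition $Q$ into classes $Q_0,\dots,Q_b$ according to the shortest initial segment of the basis whose affine span contains the point.

Points from different classes are affinely independent. Hence $\dim(Y\cap V_i)$ is at least the number of classes met by $I_i$, minus one. By minimality of $Q$,
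$$\sum_i\dim(Y\cap V_i)\ge c(Q)-\sum_{l=0}^bc(Q_l)>kb.$$
This contradicts thinness. It remains to prove that the eigenvectors span $X$, which we do by induction on $\dim X\ge1$.

**A first eigenvector.** Let $A$ and $A_i$ be the spans of $\Phi(X,X^*)$ and $\Phi(X_i,X^*)$. The system $(X\otimes X^*,X_i\otimes X^*)$ is a direct sum of copies of $X$, so $\sum_i\dim A_i\ge4k\dim A>0$.

If no $A_i$ were a line, then $\sum_i\dim(A_i\cap\ker\theta)\ge2k\dim A$, contradicting thinness. So some $A_i$ is a line, and every nonzero $x_0\in X_i$ is an eigenvector. This settles the case $\dim X=1$.

**A second eigenvector.** Let $\dim X\ge2$. Restricting to functionals with $\xi(x_0)=0$ gives an instance of the claim on $\bar X=X/\mathbb Rx_0$, whose subspaces $\bar X_i$ are the images of the $X_i$. By induction and Claim 1(a),(b), it has an eigenspace $\bar G$, with value $p$ say, such that
$$\sum_{i:\ \bar X_i\subseteq \bar G}\dim\bar X_i\ge2k\dim \bar G .$$

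Let $G\subseteq X$ be the preimage of $\bar G$. Fix $\xi_0$ with $\xi_0(x_0)=1$, and define $\varphi:G\to\ker\theta$ by
$$\varphi(x)=\Phi(x,\xi_0)-\xi_0(x)p .$$
Every nonzero vector of $\ker\varphi$ is an eigenvector. If $0\ne\bar X_i\subseteq \bar G$, then $X_i\subseteq G$ and $p\in V_i$, so $\varphi(X_i)\subseteq V_i$.

If $\ker\varphi\subseteq\mathbb Rx_0$, then $Y=\varphi(G)$ is nonzero and
$$\sum_i\dim(Y\cap V_i)\ge2k\dim \bar G\ge k(\dim \bar G+1)\ge k\dim Y.$$
This is impossible, so there is an eigenvector $x_1\notin\mathbb Rx_0$.

Finally, $X$ embeds as an invariant subspace of $X/\mathbb Rx_0\oplus X/\mathbb Rx_1$. By induction, the operators $M_\eta$ are simultaneously diagonalizable on this sum, and hence on $X$. ∎

### B. Splitting a dense subspace

In this subsection, $Z_i=C\cap\mathbb R^{E_i}$ may be any family of shortened codes. Its *$\alpha$-core* $K$ is a subspace of $C$ of largest dimension among those maximizing $a(K)-\alpha\dim K$.

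By maximality, $C/K$ with the subspaces $(Z_i+K)/K$ is $\alpha$-thin. So $K$ contains every $\alpha$-rich system $X\subseteq C$ with $X_i\subseteq Z_i$. Comparing $K$ with $0$ and with $\sum_i(K\cap Z_i)$ gives
$$\alpha\dim K\le a(K)\le\sum_i\dim Z_i,\qquad K\subseteq\sum_iZ_i.\tag{3}$$

We use the genericity of $H$ through derivations. A derivation is an additive map $\partial:\mathbb R\to\mathbb R$ that obeys the product rule. Arbitrary real values prescribed on an algebraically independent set extend to a derivation of $\mathbb R$ [18, Ch. VIII, §5]. Applying $\partial$ entrywise, we may thus choose $\partial H$ freely. Note that $\operatorname{supp}\partial x\subseteq\operatorname{supp}x$, and that $H\partial x=-(\partial H)x$ for $x\in C$.

**Claim 3.**

*(a) Let $X\subseteq C$ be $\alpha$-rich with $X_i\subseteq Z_i$, and let $K$ be the $\alpha$-core. If $D$ is diagonal and $\partial H+HD$ vanishes on $X$, then $\partial x-Dx\in K$ for all $x\in X$.*

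*(b) If $z_1,\dots,z_q\in C$ are linearly independent with sum $z$, then*
$$\mathbb R^{\operatorname{supp}z_1}\subseteq\mathbb R^{\operatorname{supp}z}+\sum_s\operatorname{hull}z_s .$$

*Proof.* (a) We have $H(\partial x-Dx)=0$. The map $x\mapsto\partial x-Dx$ is linear modulo $X$, and $X\subseteq K$. It does not enlarge supports, so it sends $X_i$ into $Z_i$. It therefore induces a map from the rich system $X$ to the thin system $C/K$, and this map is zero.

(b) Given $v\in\mathbb R^{\operatorname{supp}z_1}$, choose $\partial$ with $(\partial H)z_1=-Hv$ and $(\partial H)z_s=0$ for $s>1$. Then $\partial z_1-v\in\operatorname{hull}z_1$, and $\partial z_s\in\operatorname{hull}z_s$ for $s>1$. So $v\in\partial z+\sum_s\operatorname{hull}z_s$. ∎

**Claim 4.** *Let $0\ne X\subseteq C$ be $4k$-rich with $X_i\subseteq Z_i$. Then $X$ has a $k$-sparse decomposition $X^1\oplus\dots\oplus X^q$ with*
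$$\sum_s\dim\operatorname{hull}X^s\le\frac1k\sum_i\dim Z_i .$$

*Proof.* Let $K$ be the $k$-core. Let $V$ consist of the linear maps $p:\mathbb R^r\to\mathbb R^m/K$ for which $Hp$ is a scalar matrix, and let $\theta(p)$ be that scalar. Let $V_i$ consist of the maps in $V$ with image in $(\mathbb R^{E_i}+K)/K$. As a system, $\ker\theta$ is the direct sum of $r$ copies of $C/K$, so it is $k$-thin.

For $x\in X$, $\xi\in X^*$ and $h\in\mathbb R^r$, define
$$\Phi(x,\xi)(h)=-\partial x+K,\quad\text{where }(\partial H)x'=\xi(x')h\ \text{ for all }x'\in X .$$
By Claim 3(a) with $D=0$, this does not depend on the choice of $\partial$. It is linear in $\xi$ and $h$ because derivations form a real vector space. It is linear in $x$ because $X\subseteq K$. Moreover, $H\Phi(x,\xi)=\xi(x)I$ and $\Phi(X_i,X^*)\subseteq V_i$.

Claim 2 now gives a $k$-sparse decomposition with distinct values $p_1,\dots,p_q$. Writing $(\partial H)|_X$ as a sum of rank-one maps, we obtain
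$$\partial x+K=-p_s\big((\partial H)x\big)\quad\text{for all }x\in X^s\text{ and all derivations }\partial .$$
Take $\partial H=-HD$ with $D$ diagonal. Claim 3(a) gives $Dx+K=p_s(HDx)$. The vectors $Dx$ span $\mathbb R^{\operatorname{supp}X^s}$, so
$$v+K=p_s(Hv)\quad\text{for all }v\in\mathbb R^{\operatorname{supp}X^s}.\tag{4}$$
In particular, $\operatorname{hull}X^s\subseteq K$.

These hulls are independent. Otherwise, a shortest dependency expresses a nonzero vector $z$ of one hull as a sum of independent vectors $z_1,z_2,\dots$ from other hulls. Claim 3(b) gives $\mathbb R^{\operatorname{supp}z_1}\subseteq\mathbb R^{\operatorname{supp}z}+K$. Since $H$ maps $\mathbb R^{\operatorname{supp}z_1}$ onto $\mathbb R^r$, equation (4) forces the parts of $z$ and $z_1$ to have the same value. This is a contradiction.

The dimensions of the hulls thus sum to at most $\dim K$, and (3) completes the proof. ∎

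### C. Proof of Theorem 2

We return to the family $Z_i$ given by the state, and set $k=2F$. The first step shows that a dense subspace is exponentially smaller than any shortened code containing it.

**Claim 5.** *If $T$ has dimension $t\ge1$ and lies in a shortened code $C'$ of dimension $u$, then*
$$a(T)\le kt\big(4+\log(eu/t)\big).$$

*Proof.* We use induction on $u$. Let $X\subseteq T$ maximize $a(X)-4k\dim X$, and put $t'=\dim X$. Then $a(T)\le a(X)+4k(t-t')$, so we may assume $X\ne0$.

The system $(X,X\cap Z_i)$ is $4k$-rich. Apply Claim 4 with the family $Z_i\cap C'$. Let the parts have dimensions $t_s$, and let their hulls have dimensions $u_s$. By (2), $\sum_su_s\le u/2$. Claim 1(c), the induction hypothesis and concavity of the logarithm give
$$a(X)\le kt'+\sum_skt_s\Big(4+\log\frac{eu_s}{t_s}\Big)\le kt'\Big(4+\log\frac{eu}{t'}\Big).$$
The claim follows because $x\log(eu/x)$ is increasing on $(0,u]$. ∎

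The second step finds a much smaller shortened code that retains almost all the density. Write $\mu(C')$ for the largest density of a subspace of $C'$.

**Claim 6.** *Let $C'$ be a shortened code of dimension $u$ with $\lambda:=\mu(C')\ge4k$. There is a nonzero shortened code $C''$ with*
$$\mu(C'')\ge\lambda-2k,\qquad\dim C''\le u\,2^{10-\lambda/k}.$$

*Proof.* Let $T\subseteq C'$ have density $\lambda$. With $T_i=T\cap Z_i$, it is $\lambda$-rich. Consider the decompositions $T=X\oplus X'$ with $X\ne0$ and at most $2k$ mixed indices; $T\oplus0$ is one of them. Choose one that minimizes $w=\dim\operatorname{hull}X$, and put $C''=\operatorname{hull}X$.

By Claim 1(a), both $X$ and $X'$ are $(\lambda-2k)$-rich. In particular, $\mu(C'')\ge\lambda-2k$.

Let $K$ be the $(\lambda-2k)$-core of the family $Z_i\cap C'$, and put $\tau=\dim K$. Then $X\subseteq K\subseteq C'$. By (3) and Claim 5,
$$\tau\le eu\,2^{6-\lambda/k}.$$
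It suffices to show that $w\le4\tau$.

Let $\pi$ be the projection onto $X$ along $X'$, and put $\tilde Z_i=\operatorname{hull}\pi(T_i)\subseteq C''$. We claim that
$$\tilde Z_i\subseteq Z_i+K.\tag{5}$$
Choose $z=x+x'\in T_i$ such that $x=\pi z$ has the same support as $\pi(T_i)$. Any $v\in\tilde Z_i$ equals $Dx$ for some diagonal $D$. Since $X\cap X'=0$, we can choose $\partial$ with $\partial H=-HD$ on $X$ and $\partial H=0$ on $X'$.

Apply Claim 3(a) to $X$ and to $X'$ separately. This gives $\partial x\in v+K$ and $\partial x'\in K$. Hence $\partial z\in v+K\subseteq C$. As $\partial z$ is supported in $E_i$, it lies in $Z_i$, which proves (5).

For a mixed index, (5) gives $\dim\tilde Z_i\le\dim(Z_i\cap C'')+\tau$. For every other index, $\tilde Z_i\subseteq Z_i\cap C''$. By (2),
$$\sum_i\dim\tilde Z_i\le Fw+2k\tau .$$

The system $(X,\pi(T_i))$ is a quotient of $T$, so it is $4k$-rich. Apply Claim 4 to it with the family $\tilde Z_i$. Every resulting part has a hull of dimension at most $w/2+2\tau$.

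Now use Claim 1(b), with $J$ the set of mixed indices of $X\oplus X'$. It gives a part $X^s$ for which
$$T=X^s\oplus\Big(X'\oplus\bigoplus_{s'\ne s}X^{s'}\Big)$$
has at most $2k$ mixed indices. Minimality of $w$ yields $w\le w/2+2\tau$, as required. ∎

**The upper bound.** We show by induction on $u$ that every nonzero shortened code $C'$ of dimension $u$ satisfies
$$\log u\ge\tfrac14\big(\mu(C')/k-10\big)_+^2 .$$
Put $\beta=\mu(C')/k-10$, and assume $\beta>0$. Claim 6 and the induction hypothesis give
$$\log u\ge\beta+\tfrac14(\beta-2)_+^2\ge\tfrac14\beta^2 .$$
Taking $C'=C$ gives $\mathrm{OPT}_1\le2F(10+2\sqrt{\log\ell})$.

**The equality case.** A chunk with $S_i=\emptyset$ adds exactly one to both $\mu(C)$ and $F$, so we discard such chunks. Each remaining nonzero $Z_i$ is a line $\mathbb Rz_i$. If there are none, both quantities are zero.

Otherwise, let $T$ be a densest subspace of least dimension. The vectors $z_i$ that lie in $T$ span it. They form a connected matroid, since otherwise a proper direct summand would be at least as dense. Thus any two of them lie in a common circuit.

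Fix one such vector $z_i$. Claim 3(b), applied to these circuits, gives $\mathbb R^{\operatorname{supp}T}\subseteq\mathbb R^{\operatorname{supp}z_i}+T$. Intersecting with $C$ gives $\operatorname{hull}T=T$. By (2), the density of $T$ is at most $F$. ∎

## IV. A matching construction and comparisons

Any family of sets $S_i$ is the state of some system: let each worker process its prescribed chunks before any others.

**Theorem 3.** *Let $h\ge1$ be an integer and let $\ell\ge2^{h(h+3)/2}$. There is a state with $F\le2$ and $\mathrm{OPT}_n\ge1+h/2$ for every $n$.*

For large $\ell$ we may take $h=\lfloor\sqrt{2\log\ell}-3/2\rfloor$. The factor in Theorem 2 therefore has the optimal order.

*Proof.* Take a rooted tree of height $h$ in which each node of height $y\ge1$ has $2^y$ children. A node of height $y$ has $t_y=2^{y(y+1)/2}$ leaves in its subtree. Put $u_y=2^yt_y$, so that
$$u_0=1,\qquad u_y=2\cdot2^yu_{y-1},\qquad t_y=2u_{y-1},\qquad u_h\le\ell .$$

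We attach a set $U_v$ of $\ell-u_y$ workers to each node $v$ of height $y$. The root receives any $\ell-u_h$ workers. A child $c$ of $v$ receives $U_c=U_v\cup Q_c$, where $Q_c$ consists of $u_y-u_{y-1}$ new workers.

There is one chunk for each node. Set $S_v=U_v$ for a leaf. Otherwise set $S_v=U_v\cup Q'_v$, where $Q'_v$ consists of $u_{y-1}$ new workers.

**The optimal error.** Let $R$ be a Gaussian block matrix, and put $C_v=\{x:R_j^Tx=0\text{ for }j\in U_v\}$. This space has dimension $nu_y$. Given $C_v$, the spaces of its children are independent uniformly random subspaces of $C_v$, of total dimension $nu_y/2$. Almost surely, their sum is direct.

Let $T$ be the sum of the spaces of all leaves. The leaves below $v$ span a subspace of $T\cap C_v$ of dimension $nt_y$. For $y\ge1$, the space $Z_v$ has codimension at most $nu_{y-1}=nt_y/2$ in $C_v$. Hence $\dim(T\cap Z_v)\ge nt_y/2$.

The leaves contribute $\dim T$ to $a(T)$, and each other level contributes at least $\frac12\dim T$. Theorem 1 gives $\mathrm{OPT}_n\ge1+h/2$.

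**The cut-set bound.** Fix $U$ with $|U|<\ell$, and put
$$w_v=(\ell-|U\cup U_v|)_+,\qquad z_v=(\ell-|U\cup S_v|)_+ .$$
We show that the values $z_{v'}$ in the subtree of $v$ sum to at most $2w_v$. At the root, this gives $F\le2$. The assertion is clear for leaves and when $w_v=0$. Otherwise, by induction, it suffices to prove
$$z_v+2\sum_{c\text{ child of }v}w_c\le2w_v.\tag{6}$$

Let $s=|U\setminus U_v|=u_y-w_v$, $b_c=|U\cap Q_c|$ and $b=|U\cap Q'_v|$. Then $b+\sum_cb_c\le s$, and
$$w_c=(u_{y-1}-s+b_c)_+,\qquad z_v=(w_v-u_{y-1}+b)_+ .$$
Each of these is at most $w_v$. Let $\nu$ be the number of children with $w_c>0$.

- If $\nu=0$, then (6) is immediate.
- If $\nu=1$, then $z_v+w_c\le w_v$ for that child. This is clear when $z_v=0$, and otherwise it follows by adding the two formulas. Hence (6) holds.
- If $\nu\ge2$, then $\sum_cw_c\le\nu u_{y-1}-(\nu-1)s\le(u_y-s)/2=w_v/2$. Again (6) holds. ∎

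**Comparison with tensor codes:** Consider $m\times N$ arrays in which every column satisfies the same $r$ parity checks and every row satisfies the same $b$ parity checks. An erasure pattern $\mathcal E$ is *$(r,b)$-regular* [13], [14] if
$$|\mathcal E\cap(A\times B)|\le r|B|+b|A|-rb\quad\text{whenever }|A|\ge r,\ |B|\ge b.$$
The examples in [14] are regular and uncorrectable for the same pair $(r,b)$. Ours remain uncorrectable when the number of row checks grows.

**Corollary.** *For every $b\ge2$ there are $m,N,r$ and an $(r,2)$-regular pattern that no tensor code with $r$ column checks and $b$ row checks can correct, over any field.*

*Proof.* Take the state of Theorem 3 with $h=2b$. Put $r=m-\ell$, and erase cell $(j,i)$ when $j\notin S_i$. For $|A|\ge r$, the bound $F\le2$ gives
$$\sum_i(|A\setminus S_i|-r)_+\le2(|A|-r),$$
which implies regularity.

For almost every real column check matrix $H$, some $T\subseteq\ker H$ has $a(T)>b\dim T$. Any $b$ row checks define a linear map $\bigoplus_i(T\cap Z_i)\to T^b$, which must have a nonzero kernel. A nonzero kernel element is a codeword supported on the erasures.

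So all $|\mathcal E|\times|\mathcal E|$ minors of the parity-check matrix restricted to $\mathcal E$ vanish. These minors are integer polynomials in the check coefficients. They vanish identically, and hence over every field. ∎

## V. Limitations of our work

Our lower bounds assume linear encoders and concern a guarantee for all gradients at once. They hold for every draw of a randomized linear scheme. The error averaged over fresh randomness, for fixed gradients, is a different quantity and can be smaller.

We have not analyzed the running time of Algorithm 1 or the conditioning of the rescaled matrix. The constants in Theorem 2 are large. For small $\ell$, Theorem 1 and the equality case are more informative. We do not know whether $\mathrm{OPT}_n$ can be strictly smaller than $\mathrm{OPT}_1$.

## VI. Conclusions

For linear encoders and a known state, the optimal worst-case error of gradient coding with partial stragglers is a generic subspace density. It is always within a factor $O(\sqrt{\log\ell})$ of an explicit cut-set bound, and this order is best possible. The protocol of [1] is already optimal in the Frobenius norm. Its worst-case error can be improved by a factor of order $\ell$ in some states, and for generic $R$ by no more than $\ell$ in any state.
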